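\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RANK}{\mathrm{RANK}}

\title{\bf Sensitivity Has a Price:\\ Optimal Per-Instance Composition for DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) protects many datapoints better than its worst-case guarantee suggests. Thudi et al.\ made this rigorous with a composition theorem whose input is the distribution, over training runs, of each step's privacy guarantee. Their bound inflates the R\'enyi order, and they left its improvement open. We determine the best bound that this input allows. It is the value of a convex program over a one-dimensional recursion, it contains their theorem as a special case, and DP-SGD instances approach it arbitrarily closely. The gain can be exponential: when the worst-case guarantee is $\epsilon$, our bound can be $e^{-\Omega(\epsilon)}$ while theirs is at least $\epsilon/8$ for every value of its free parameter. We then solve the program in the regime of many small steps. There the worst case assigns the largest sensitivities to the runs that have already leaked the most, which yields an explicit accountant that is valid at finite length and asymptotically optimal. Our bounds cover both directions of the R\'enyi divergence using training runs on only one of the two datasets.
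\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dwork} limits how well an observer can tell whether a datapoint was used by an algorithm. In deep learning it is usually obtained with DP-SGD~\cite{abadi}, which clips each gradient and adds Gaussian noise to each update. The standard analysis charges every step as though the gradient of the protected point were as large as clipping permits. For a given dataset and a given point, the norm of that gradient, called the sensitivity, is often far smaller.

Using this observation is difficult because the sensitivity depends on the current model, which is random. Thudi, Jia, Meehan, Shumailov and Papernot~\cite{thudi} overcame the difficulty with a per-instance composition theorem. It bounds the R\'enyi divergence of a whole run in terms of the distribution of the guarantee at each step, and it has since been used to analyze machine unlearning~\cite{sepahvand}. Its proof applies H\"older's inequality once per step with an exponent $p$. A small $p$ inflates the R\'enyi order of the early steps, while a large $p$ makes the bound depend on very rare models. The authors asked whether this trade-off can be improved, and whether there are composition theorems that are easier to estimate~\cite[Section 5.2]{thudi}. We study the strongest form of the first question: given the distribution of the sensitivity at each step, what is the smallest valid bound?

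These distributions say how often each sensitivity occurs, but not in which runs. We can therefore picture an adversary who watches training and hands out a limited supply of large sensitivities. We replace the limit on supply by a \emph{price} for each sensitivity at each step. The adversary then only needs to remember the privacy loss accumulated so far, and its best payoff is given by a one-dimensional recursion. Every choice of prices gives a composition theorem. This leads to the following results.

\begin{enumerate}
\item \textbf{The optimal composition theorem.} The theorem of~\cite{thudi} corresponds to one choice of prices (Corollary~\ref{cor:recover}). The best prices give the exact worst case, for every number of steps, sampling rate and noise level (Theorem~\ref{thm:opt}). This holds for both directions of the R\'enyi divergence and for $(\epsilon,\delta)$-DP, and it extends to information about the joint law of the sensitivities (Theorem~\ref{thm:joint}).
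\item \textbf{An explicit accountant.} A forward recursion with no prices to choose bounds the R\'enyi divergence (Theorem~\ref{thm:rank}). It approaches the optimal bound when training consists of many small steps (Theorem~\ref{thm:asym}).
\item \textbf{An exponential gap.} A closed-form case of our theorem uses only first moments at the original R\'enyi order (Corollary~\ref{cor:linear}). It can give $e^{-\Omega(\epsilon)}$ where the bound of~\cite{thudi} is at least $\epsilon/8$ for every $p$ (Theorem~\ref{thm:gap}). When it is estimated from training runs, its additive error is optimal up to a factor $4\alpha$ (Fact~\ref{fact:runs}).
\end{enumerate}

The bound of~\cite{thudi} needs runs on both neighbouring datasets to control both directions of the divergence, so a two-sided guarantee requires separate retraining for every point. With Theorems~\ref{thm:opt} and~\ref{thm:rank}, one collection of runs on the full training set serves all of its points in both directions.

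\section{Background}

We set up adaptive composition and DP-SGD in Section~\ref{ssec:setup}, and state the theorem that we improve in Section~\ref{ssec:prior}. Other related work is discussed in Section~\ref{sec:discussion}.

\subsection{Privacy Loss and DP-SGD}\label{ssec:setup}

For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q(dP/dQ)^\alpha$. It is nondecreasing in $\alpha$, does not increase under post-processing, and is lower semicontinuous under convergence of $(P,Q)$ in total variation~\cite{vanerven}. A per-instance R\'enyi DP guarantee~\cite{mironov,wang} bounds both $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$, where $P$ and $Q$ are the output laws on one fixed pair of datasets $X$ and $X\cup\{x^*\}$, taken in either order. Throughout, $a=\alpha-1$.

\paragraph{Adaptive composition.}
An adaptive composition outputs $y_0,\dots,y_n$ in standard Borel spaces, where the seed $y_0$ has the same law under $P$ and $Q$. Let $P_t,Q_t$ be the conditional laws of $y_t$ given $y_{<t}$, assumed mutually absolutely continuous. The privacy losses are
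\[
\ell_t=\ln\frac{dP_t}{dQ_t}(y_t),\qquad L_t=\ell_1+\dots+\ell_t,\qquad L_0=0.
\]
\emph{Expectations over the composition are always under $P$.} The four quantities of interest are all of the form $\E f(L_n)$:
\begin{equation}\label{eq:tests}
\begin{aligned}
e^{aD_\alpha(P\|Q)}&=\E e^{aL_n}, &\qquad \sup_S\,[P(S)-e^\epsilon Q(S)]&=\E(1-e^{\epsilon-L_n})_+,\\
e^{aD_\alpha(Q\|P)}&=\E e^{-\alpha L_n}, & \sup_S\,[Q(S)-e^\epsilon P(S)]&=\E(e^{-L_n}-e^\epsilon)_+.
\end{aligned}
\end{equation}
Write $M_r(\mu)=\int e^{ry}\mu(dy)$. A \emph{privacy loss distribution} (PLD) is a probability measure $\mu$ on $\R$ with $M_{-1}(\mu)=1$. By Jensen's inequality, $M_r(\mu)\ge1$ for $r\notin[-1,0]$. The conditional law $\mu_t$ of $\ell_t$ given $y_{<t}$ is a random PLD, and $M_r(\mu_t)=e^{rD_{1+r}(P_t\|Q_t)}$ for $r>0$.

\paragraph{DP-SGD.}
Rescale so that the learning rate and clipping norm are $1$. The update is
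\[
\theta_t=\theta_{t-1}-\sum_{x\in B_t}\mathrm{clip}\big(\nabla\mathcal L(\theta_{t-1},x)\big)+N(0,\sigma^2I),
\]
where $\mathrm{clip}(v)=v/\max(1,\|v\|_2)$ and the batch $B_t$ contains each point independently with a fixed probability $q\in(0,1]$. The sensitivity at step $t$ is $\Delta_t=\|\mathrm{clip}(\nabla\mathcal L(\theta_{t-1},x^*))\|_2\in[0,1]$.

Take $y_0=\theta_0$ and $y_t=(\theta_t,B_t\setminus\{x^*\})$. By post-processing, a bound on~\eqref{eq:tests} for these outputs also holds for the checkpoints $\theta_0,\dots,\theta_n$. Given the rest of the batch, a translation and a rotation reduce the step to one dimension, as in~\cite{mtz} and~\cite[Theorem 3.2]{thudi}. Thus $\mu_t=\mu^{\Delta_t}$, where $\mu^z$ is the PLD of the pair
\[
(1-q)N(0,\sigma^2)+qN(z,\sigma^2)\qquad\text{and}\qquad N(0,\sigma^2),
\]
ordered according to which dataset defines $P$. We call $\{\mu^z\}_{z\in[0,1]}$ the \emph{DP-SGD family}.

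\subsection{The Existing Per-Instance Composition Theorem}\label{ssec:prior}

\begin{theorem}[{Thudi et al.~\cite[Theorem 3.3]{thudi}}]\label{thm:thudi}
Suppose $P$ and $Q$ are Markov chains. For $p>1$ let $s_t=a\big(\frac p{p-1}\big)^{n-t}$. Then
\[
D_\alpha(P\|Q)\le T_p:=\sum_{t=1}^n\frac1{ps_t}\ln\E\,e^{ps_tD_{1+s_t}(P_t\|Q_t)}.
\]
\end{theorem}

The orders $1+s_t$ are those obtained in their proof. The orders in their printed statement are slightly larger, so we compare against the stronger version. They use $p=3n$ in experiments. We will need the identity
\begin{equation}\label{eq:telescope}
\frac1{ps_t}=\frac1{s_t}-\frac1{s_{t-1}}.
\end{equation}
For DP-SGD, $T_p$ depends only on the laws $\nu_1,\dots,\nu_n$ of $\Delta_1,\dots,\Delta_n$ under $P$.

\section{An Optimal Per-Instance Composition for DP-SGD}\label{sec:analysis}

We first give a family of composition theorems (Section~\ref{ssec:prices}) and show that the best bound in the family cannot be improved (Section~\ref{ssec:opt}). We then identify the worst case when the steps are small, and turn it into an accountant (Section~\ref{ssec:rank}).

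\subsection{Composition by Pricing Each Step}\label{ssec:prices}

Suppose $\mu_t=\mu^{z_t}$, where $z_t$ is a function of $y_{<t}$ with values in an index set $Z_t$. This loses no generality, since we may take $z_t=\mu_t$. For DP-SGD we take $z_t=\Delta_t$.

\begin{theorem}\label{thm:price}
Let $f\ge0$ be continuous, and let $\chi_t:Z_t\to\R$ be prices with $\chi_t(z_t)$ integrable. Define
\begin{equation}\label{eq:bellman}
J_n=f,\qquad J_{t-1}(x)=\sup_{z\in Z_t}\Big\{\int J_t(x+y)\,\mu^z(dy)-\chi_t(z)\Big\}.
\end{equation}
Then
\[
\E f(L_n)\le J_0(0)+\sum_{t=1}^n\E\chi_t(z_t).
\]
\end{theorem}

Here $J_t(x)$ is the best payoff, net of prices, that remains when the loss after $t$ steps is $x$. Once the prices are fixed, $J_0(0)$ does not depend on the data. The data enter only through the expected total price of a run.

\begin{proof}
By backward induction and Fatou's lemma, each $J_t$ is bounded below and lower semicontinuous (possibly $+\infty$), so the integrals are defined. Conditioning on $y_{<t}$ gives
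\[
\E[J_t(L_t)\mid y_{<t}]=\int J_t(L_{t-1}+y)\,\mu^{z_t}(dy)\le J_{t-1}(L_{t-1})+\chi_t(z_t).
\]
Take expectations and iterate from $t=n$ down to $t=1$.
\end{proof}

It is not necessary to solve~\eqref{eq:bellman} exactly. If $\bar J_n=f$ and
\begin{equation}\label{eq:super}
\int\bar J_t(x+y)\,\mu^z(dy)\le\bar J_{t-1}(x)+\chi_t(z)\qquad\text{for all }t,x,z,
\end{equation}
then $J_t\le\bar J_t$ by induction. We use this for two explicit choices of prices.

\begin{corollary}\label{cor:recover}
Let $f(x)=e^{ax}$ and suppose $T_p<\infty$. For suitable prices proportional to $M_{s_t}(\mu^z)^p$, the bound of Theorem~\ref{thm:price} is at most $e^{aT_p}$.
\end{corollary}

\begin{proof}
Discard from $Z_t$ the indices with $M_{s_t}(\mu^z)=\infty$, which occur with probability zero. Let $F_t=(\E M_{s_t}(\mu_t)^p)^{1/p}$ and $b_t=\sum_{i\le t}(\ln F_i)/s_i$, so that $b_n=T_p$. Put
\[
\bar J_t(x)=e^{aT_p}\frac a{s_t}e^{s_t(x-b_t)},\qquad
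\chi_t(z)=e^{aT_p}\frac a{ps_t}\Big(\frac{M_{s_t}(\mu^z)}{F_t}\Big)^p.
\]
Then $\bar J_n=f$. After dividing by $e^{aT_p}a/s_t$, condition~\eqref{eq:super} becomes
\begin{equation}\label{eq:young}
uv\le\tfrac{p-1}p\,u^{p/(p-1)}+\tfrac1p\,v^p,\qquad u=e^{s_t(x-b_{t-1})},\quad v=M_{s_t}(\mu^z)/F_t,
\end{equation}
which is Young's inequality. The resulting bound is $e^{aT_p}\big(a/s_0+\sum_ta/(ps_t)\big)$, and this equals $e^{aT_p}$ by~\eqref{eq:telescope}.
\end{proof}

Neither proof uses $M_{-1}=1$. Both therefore apply whenever $P_t\ll Q_t$, and so cover every case in which Theorem~\ref{thm:thudi} gives a finite bound. The next choice of prices does use $M_{-1}=1$, and it removes both the exponent $p$ and the growth of the order.

\begin{corollary}\label{cor:linear}
Suppose $D_\alpha(P_t\|Q_t)\le\epsilon_t$ almost surely, for constants $\epsilon_t$. Then
\[
D_\alpha(P\|Q)\le\frac1a\ln(1+\alpha\,\E S),\qquad
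S=\sum_{t=1}^ne^{a(\epsilon_{t+1}+\dots+\epsilon_n)}\big(e^{aD_\alpha(P_t\|Q_t)}-1\big).
\]
\end{corollary}

\begin{proof}
Let $f(x)=e^{ax}+ae^{-x}-\alpha$. Then $f\ge0$, $f(0)=0$, $e^{ax}\le f(x)+\alpha$, and $\E f(L_n)=\E e^{aL_n}-1$. Let $Z_t$ be the set of PLDs with $M_a(\mu)\le e^{a\epsilon_t}$. For $\mu\in Z_t$,
\[
\int f(x+y)\,\mu(dy)=f(x)+(M_a(\mu)-1)e^{ax}\le e^{a\epsilon_t}f(x)+\alpha(M_a(\mu)-1).
\]
With $R_t=e^{a(\epsilon_{t+1}+\dots+\epsilon_n)}$, condition~\eqref{eq:super} therefore holds for $\bar J_t=R_tf$ and $\chi_t(\mu)=\alpha R_t(M_a(\mu)-1)$. Finally, $\bar J_0(0)=0$.
\end{proof}

\subsection{The Best Prices Give the Exact Worst Case}\label{ssec:opt}

Call a family of PLDs $\{\mu^z\}_{z\in Z}$ \emph{regular} if $Z$ is a compact metric space, $z\mapsto\mu^z$ is weakly continuous, and $\sup_z\int e^{r|y|}\mu^z(dy)<\infty$ for every $r$. The DP-SGD family is regular; the moment bound follows from~\eqref{eq:lossbound} in the appendix. For laws $\nu=(\nu_1,\dots,\nu_n)$ on $Z$, take $Z_t=Z$ in~\eqref{eq:bellman} and define
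\[
\OPT_f(\nu)=\inf_{\chi_1,\dots,\chi_n\in C(Z)}\Big\{J_0(0)+\sum_{t=1}^n\int\chi_t\,d\nu_t\Big\}.
\]
This is a convex program, because integration and suprema preserve convexity in the prices. The following is our main theorem.

\begin{theorem}\label{thm:opt}
Let the family be regular, and let $f$ be continuous with $0\le f(x)\le Ce^{C|x|}$ for some $C$.
\begin{enumerate}
\item[(i)] $\OPT_f(\nu)$ equals the maximum of $\E f(L_n)$ over all adaptive compositions with $\mu_t=\mu^{z_t}$ and $z_t\sim\nu_t$ for every $t$.
\item[(ii)] Take the DP-SGD family with any $q,\sigma,n$, and let $f$ be one of the four functions in~\eqref{eq:tests}. There is a sequence of DP-SGD instances, with $\theta\in\R^2$ and smooth losses, along which the law of each $\Delta_t$ converges weakly to $\nu_t$ and the corresponding quantity in~\eqref{eq:tests}, computed for the checkpoints alone, converges to $\OPT_f(\nu)$.
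\end{enumerate}
\end{theorem}

In particular, the best R\'enyi guarantee that follows from $\nu$ is $\frac1a\ln\max\{\OPT_{e^{ax}}(\nu),\OPT_{e^{-\alpha x}}(\nu)\}$. Both terms use the laws of the sensitivities under $P$ only.

\paragraph{Using more than the marginals.}
Training runs also reveal how the sensitivities at different steps depend on each other. We prove part (i) in a form that can use this. For $\chi\in C(Z^n)$ define
\[
V_n^\chi(x;z_{\le n})=f(x)-\chi(z_{\le n}),\qquad
V^\chi_{t-1}(x;z_{<t})=\max_{z_t\in Z}\int V^\chi_t(x+y;z_{\le t})\,\mu^{z_t}(dy).
\]

\begin{theorem}\label{thm:joint}
Under the assumptions of Theorem~\ref{thm:opt}, let $\bar\nu$ be a law on $Z^n$ and let $\mathcal C$ be a linear subspace of $C(Z^n)$. Among adaptive compositions with $\mu_t=\mu^{z_t}$ and $\E\chi(z_{\le n})=\int\chi\,d\bar\nu$ for all $\chi\in\mathcal C$, the maximum of $\E f(L_n)$ is
\[
\inf_{\chi\in\mathcal C}\Big\{V_0^\chi(0)+\int\chi\,d\bar\nu\Big\}.
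\]
\end{theorem}

If $\chi=\sum_t\chi_t(z_t)$, then $V^\chi_t=J_t(x)-\sum_{i\le t}\chi_i(z_i)$. Taking $\mathcal C$ to be the space of these sums gives Theorem~\ref{thm:opt}(i). The proof is a Lagrangian duality argument of the kind used in causal transport and constrained stochastic control~\cite{backhoff,pfeiffer}.

\begin{proof}
Let $\Pi$ be the set of laws of $(z_1,\ell_1,\dots,z_n,\ell_n)$ under which $\ell_t$ has conditional law $\mu^{z_t}$ given the coordinates before it. Every composition from the family induces an element of $\Pi$. Conversely, let $\pi\in\Pi$. Use the seed to draw $z_t$ from its $\pi$-conditional law given $(z_{<t},\ell_{<t})$. Then output $\ell_t$, drawn from $\mu^{z_t}$ under $P$ and from $e^{-y}\mu^{z_t}(dy)$ under $Q$. This composition induces $\pi$.

Membership in $\Pi$ is equivalent to the constraints
\[
\E_\pi\Big[\varphi(z_1,\ell_1,\dots,z_t)\Big(\psi(\ell_t)-\int\psi\,d\mu^{z_t}\Big)\Big]=0
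\]
for all $t$ and all bounded continuous $\varphi,\psi$. The integrands are bounded and continuous, so $\Pi$ is convex and weakly closed. Regularity gives $\sup_{\pi\in\Pi}\E_\pi e^{r\sum_t|\ell_t|}<\infty$ for every $r$. Hence $\Pi$ is compact, and $\pi\mapsto\E_\pi f(L_n)$ is continuous by uniform integrability.

The function $\Psi(\pi,\chi)=\E_\pi[f(L_n)-\chi]+\int\chi\,d\bar\nu$ is affine and continuous in each argument, both domains are convex, and $\Pi$ is compact. Under these conditions Sion's minimax theorem~\cite{sion} gives
\[
\max_{\pi\in\Pi}\,\inf_{\chi\in\mathcal C}\Psi(\pi,\chi)=\inf_{\chi\in\mathcal C}\,\max_{\pi\in\Pi}\Psi(\pi,\chi).
\]
On the left, the infimum is $\E_\pi f(L_n)$ if $\pi$ has the prescribed expectations, and $-\infty$ otherwise. Some $\pi$ has them, since we can draw $z_{\le n}\sim\bar\nu$ in advance.

For the right side, backward induction using regularity and the compactness of $Z$ shows that each $V_t^\chi$ is continuous and grows at most exponentially in $x$. The maximizers in its definition can thus be chosen Borel measurably. Under any $\pi\in\Pi$, the expectation of $V_t^\chi(L_t;z_{\le t})$ is nonincreasing in $t$, and it is constant when the maximizers are played. Therefore $\max_\pi\E_\pi[f(L_n)-\chi]=V_0^\chi(0)$.
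\end{proof}

\noindent\emph{Proof Sketch for Theorem~\ref{thm:opt}(ii):}
The maximizing composition uses its whole history, whereas a gradient sees only the current model. We run the composition in one coordinate of the model, and let the other datapoints write a discretized history into the second coordinate. The full proof is in Appendix~\ref{app:realize}.

\begin{fact}\label{fact:strict}
For the DP-SGD family, $\frac1a\ln\OPT_{e^{ax}}(\nu)<T_p$ for every $p>1$, unless $\nu_1=\dots=\nu_{n-1}=\delta_0$.
\end{fact}

\begin{proof}
The prices of Corollary~\ref{cor:recover} are continuous, which gives the weak inequality. If equality holds, then along the maximizing composition~\eqref{eq:young} is almost surely an equality at $x=L_{t-1}$, $z=z_t$. That is, $u^{p/(p-1)}=v^p$. Since $v$ is bounded above and away from zero, $L_0,\dots,L_{n-1}$ are bounded, and so are $\ell_1,\dots,\ell_{n-1}$. But $\mu^z$ has unbounded support whenever $z>0$.
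\end{proof}

\subsection{An Explicit Accountant}\label{ssec:rank}

Which runs should the adversary give the large sensitivities to? For $f(x)=e^{ax}$ and a single remaining step, it should choose the runs with the largest loss so far. Over several steps this is less clear, because each choice changes the ranking on which later choices depend. We handle this by tracking a smoothed integral of the privacy profile, for which we can prove a comparison principle.

For a PLD $\mu$, define the \emph{excess privacy profile}
\[
K_\mu(y)=\int(1-e^{y-\ell})_+\,\mu(d\ell)-(1-e^y)_+,
\]
and write $K_L$ when $\mu$ is the law of $L$. Let $d_0(\mu)=\int y\,\mu(dy)$, which is the KL divergence, and let $d_r(\mu)=\frac{M_r(\mu)-1}{r(r+1)}$ for $r\notin[-1,0]$. The first part of the next lemma is a form of the known integral formula for R\'enyi divergences in terms of privacy profiles~\cite{balle}.

\begin{lemma}\label{lem:profile}
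(i) $K_\mu\ge0$ and $\int e^{ry}K_\mu(y)\,dy=d_r(\mu)$.
(ii) In any adaptive composition, $K_{L_t}(y)=K_{L_{t-1}}(y)+\E K_{\mu_t}(y-L_{t-1})$.
\end{lemma}

\begin{proof}
For $y\ge0$ we have $K_\mu(y)=\int(1-e^{y-\ell})_+\mu(d\ell)$. For $y<0$, the identity $M_{-1}(\mu)=1$ gives $K_\mu(y)=\int(e^{y-\ell}-1)_+\mu(d\ell)$. By Tonelli's theorem, $\int e^{ry}K_\mu(y)\,dy$ is the $\mu$-average of the oriented integral
\begin{equation}\label{eq:inner}
\int_0^\ell e^{ry}(1-e^{y-\ell})\,dy=\frac{e^{r\ell}+re^{-\ell}-(r+1)}{r(r+1)},
\end{equation}
where the right side is read as $\ell-1+e^{-\ell}$ if $r=0$. This proves (i). For (ii), the definition gives $\E K_{\mu_t}(y-L_{t-1})=\E(1-e^{y-L_t})_+-\E(1-e^{y-L_{t-1}})_+$.
\end{proof}

\paragraph{The accountant.}
Let $\lambda=a$ to bound $D_\alpha(P\|Q)$, or $\lambda=-\alpha$ to bound $D_\alpha(Q\|P)$. Fix a smoothing parameter $s$ with $s/\lambda>1$ and a grid width $h>0$. Step $t$ is summarized by
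\[
\kappa_t=\max\{d_0(\mu_t),d_s(\mu_t)\},\qquad \Phi_t(u)=\int_0^u\kappa_t^*(w)\,dw\quad(0\le u\le1),
\]
where $\kappa_t^*$ is the decreasing quantile function of $\kappa_t$. So $\Phi_t(u)$ is the contribution to $\E\kappa_t$ of the worst fraction $u$ of runs. Extend $\Phi_t$ continuously by constants outside $[0,1]$.

Let $\rho$ be the PLD of randomized response, with mass $e^h/(1+e^h)$ at $h$ and the rest at $-h$. Put
\[
g(x)=\min\{1,e^{sx}\},\qquad m=\int K_\rho=h\tanh(h/2),\qquad c=\int g\,K_\rho.
\]
Since $K_\rho$ vanishes outside $[-h,h]$, we have $e^{-|s|h}m\le c\le m$. With $\mathcal Av(x)=\frac{e^hv(x-h)+v(x+h)}{1+e^h}-v(x)$, the accountant computes
\begin{equation}\label{eq:forward}
u_0(x)=\frac1m\int g(y-x)K_\rho(y)\,dy,\qquad u_t=u_{t-1}+\frac1c\,\mathcal A(\Phi_t\circ u_{t-1}).
\end{equation}

\begin{theorem}\label{thm:rank}
For any adaptive composition in which $\kappa_t\le c$ almost surely for every $t$,
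\[
\E e^{\lambda L_n}\le\RANK:=\frac{\int e^{\lambda x}u_n(x)\,dx}{\int e^{\lambda x}u_0(x)\,dx}.
\]
\end{theorem}

For small steps, the condition asks that $h^2/2$ be slightly larger than the worst-case value of $\kappa_t$. Each update in~\eqref{eq:forward} combines values at three points. The recursion does not involve $\lambda$, so one pass serves every order with $s/\lambda>1$.

\begin{proof}
Define $H_t(x)=\frac1m\int g(y-x)K_{L_t}(y)\,dy\ge0$, so that $H_0=0$.

\emph{One step.} By Lemma~\ref{lem:profile}(i), for every real $w$,
\[
\int g(w+y)K_{\mu_t}(y)\,dy\le\min\{d_0(\mu_t),e^{sw}d_s(\mu_t)\}\le\kappa_tg(w).
\]
Also $g(w+y)\ge g(w)g(y)$, so $u_0(-w)\ge\frac cmg(w)$. Combining these with Lemma~\ref{lem:profile}(ii),
\[
H_t(x)\le H_{t-1}(x)+\frac1m\E[\kappa_t\,g(L_{t-1}-x)]\le H_{t-1}(x)+\frac1c\E[\kappa_t\,u_0(x-L_{t-1})].
\]
Every random variable $V\in[0,1]$ satisfies $\E[\kappa_tV]\le\Phi_t(\E V)$. This is clear if $\E V\in\{0,1\}$, and otherwise follows by taking expectations in $\kappa_tV\le(\kappa_t-k)_++kV$ with $k=\kappa_t^*(\E V)$. Since $0\le u_0\le1$, we obtain
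\begin{equation}\label{eq:onestep}
H_t(x)\le H_{t-1}(x)+\frac1c\,\Phi_t\big(\E u_0(x-L_{t-1})\big).
\end{equation}

\emph{Closing the recursion.} Let $\xi\sim\rho$ be independent of $L_t$. Applying Lemma~\ref{lem:profile}(ii) to $L_t+\xi$ in both orders gives $K_{L_t}(y)+\E K_\rho(y-L_t)=K_\rho(y)+\E K_{L_t}(y-\xi)$. Integrating against $g(y-x)/m$ yields
\begin{equation}\label{eq:commute}
\E u_0(x-L_t)=u_0(x)+\mathcal AH_t(x).
\end{equation}
Thus~\eqref{eq:onestep} says that $H_t\le\mathcal T_tH_{t-1}$, where $\mathcal T_tH=H+\frac1c\Phi_t\circ(u_0+\mathcal AH)$.

\emph{Comparison.} The function $\Phi_t$ is nondecreasing, so $\mathcal T_tH(x)$ is nondecreasing in $H(x-h)$ and $H(x+h)$. Because $\kappa_t\le c$, the function $\Phi_t$ is $c$-Lipschitz, so $\mathcal T_tH(x)$ is also nondecreasing in $H(x)$. Hence $\mathcal T_t$ preserves pointwise order. Setting $\bar H_0=0$ and $\bar H_t=\mathcal T_t\bar H_{t-1}$, we get $H_n\le\bar H_n$. Moreover $u_0+\mathcal A\bar H_t$ satisfies~\eqref{eq:forward}, so it equals $u_t$.

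\emph{Integration.} Write $\langle v\rangle=\int e^{\lambda x}v(x)\,dx$. By induction, $u_0$ and each $\bar H_t$ are bounded by constant multiples of $g(-x)$, and $\int e^{\lambda x}g(-x)\,dx<\infty$ because $s/\lambda>1$. So all the integrals below are finite. We have $\langle\mathcal Av\rangle=(M_\lambda(\rho)-1)\langle v\rangle$ and $M_\lambda(\rho)\ge1$. By~\eqref{eq:commute},
\[
\langle u_0\rangle\,\E e^{\lambda L_n}=\langle u_0\rangle+(M_\lambda(\rho)-1)\langle H_n\rangle\le\langle u_0\rangle+(M_\lambda(\rho)-1)\langle\bar H_n\rangle=\langle u_n\rangle.\qedhere
\]
\end{proof}

\paragraph{The accountant describes a rank-based walk.}
Suppose $s>0$. Let $W_0=E/s+\zeta$, where $E$ is standard exponential and $\zeta$ is independent with density $K_\rho/m$. Then $\Pr(W_0>x)=u_0(x)$. At step $t$, let $U_t=u_{t-1}(W_{t-1})$. With probability $\kappa_t^*(U_t)/c$ add an independent draw from $\rho$ to $W_{t-1}$, and otherwise do not move.

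We claim that $\Pr(W_t>x)=u_t(x)$. If this holds at time $t-1$, then $U_t$ is uniform because $W_{t-1}$ has no atoms. The probability that $W_{t-1}>x$ and the walk moves is then $\Phi_t(u_{t-1}(x))/c$, which gives~\eqref{eq:forward}. For $s<0$ the same argument applies with $\Pr(W_t<x)$. In both cases Fubini's theorem gives
\begin{equation}\label{eq:walk}
\RANK=\E e^{\lambda W_n}/\E e^{\lambda W_0}.
\end{equation}
So for $D_\alpha(P\|Q)$ the largest steps go to the runs with the largest loss, and for $D_\alpha(Q\|P)$ they go to the runs with the smallest. The next theorem shows that nothing is lost by this rule when $n$ grows while the worst-case guarantee stays bounded.

\begin{theorem}\label{thm:asym}
Fix $\alpha>1$ and $\Gamma,\sigma_0>0$, and consider DP-SGD with $\sigma\ge\sigma_0$ and $q/\sigma\le\Gamma/\sqrt n$. There are constants $C_0,C$, depending only on $\alpha,\Gamma,\sigma_0$, with the following property. Take $h=C_0/\sqrt n$ and any $s$ with $s/\lambda\ge2$. Then there are $n_s,C_s$ such that, for all $n\ge n_s$ and all sensitivity laws $\nu$, the condition $\kappa_t\le c$ holds and
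\[
0\le\ln\RANK-\ln\OPT_{e^{\lambda x}}(\nu)\le\frac C{|s|}+C_s\,n^{-1/8}.
\]
\end{theorem}

Letting $|s|$ grow slowly with $n$ makes the gap vanish, uniformly over $\nu$.

\medskip\noindent\emph{Proof Sketch:}
A step of the walk and the corresponding step of DP-SGD have nearly the same first two moments. We take arbitrary prices for DP-SGD and smooth the functions $J_t$. A Taylor expansion then shows that the same prices almost bound the walk. The full proof is in Appendix~\ref{app:asym}.

\section{Quantitative Results}

Fact~\ref{fact:strict} does not say how large the improvement is. When the sensitivities are deterministic, $T_p$ converges to the exact value as $p\to\infty$, so there is little to gain. We now show that the gain can be very large when large sensitivities are rare, and then consider estimation from finitely many runs.

\subsection{The Improvement can be Exponential}

\begin{theorem}\label{thm:gap}
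Consider DP-SGD with any $q,\sigma$ and even $n$. Let $\epsilon=\frac na\ln M_a(\mu^1)$ be the worst-case bound on $D_\alpha(P\|Q)$, and let $\tau=e^{-3a\epsilon/2}$. Suppose each $\Delta_t$ takes values in $\{0,1\}$, with $\tau\le\Pr(\Delta_t=1)\le2\tau$. Then Corollary~\ref{cor:linear} gives
\[
D_\alpha(P\|Q)\le\frac{2\alpha}{\alpha-1}\,e^{-(\alpha-1)\epsilon/2},\qquad\text{whereas}\qquad\inf_{p>1}T_p\ge\frac\epsilon8.
\]
\end{theorem}

\begin{proof}
Take $\epsilon_t=\epsilon/n$. The sum defining $S$ telescopes to give $\E S\le2\tau(e^{a\epsilon}-1)\le2e^{-a\epsilon/2}$. The first claim follows from $\ln(1+x)\le x$.

Every term of $T_p$ is nonnegative. By monotonicity in the order, the term for step $t$ is also at least $\epsilon/n-\ln(1/\tau)/(ps_t)$. Let $w=(1-1/p)^{n/2}$. By~\eqref{eq:telescope}, $\sum_{t\le n/2}a/(ps_t)=w-w^2\le1/4$. Keeping only the terms with $t\le n/2$ gives $T_p\ge\epsilon/2-3\epsilon/8$.
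\end{proof}

\paragraph{A concrete instance.}
Suppose $\tau\le1/2$. Take one parameter, the hinge loss $\mathcal L(\theta,x^*)=\max(\theta,0)$, and constant losses for the other points. Start at $\theta_0=R$ with probability $3\tau/2$, and at $-R$ otherwise. For large $R$ the hypothesis of Theorem~\ref{thm:gap} holds, and all $n$ sensitivities equal $1$ with probability at least $\tau$.

Two bounds that use the joint law of the steps also fail on this instance. The bound of Feldman and Zrnic~\cite{feldman}, which is the largest possible value of $\sum_tD_\alpha(P_t\|Q_t)$, equals $\epsilon$. Alternatively, one can apply H\"older's inequality once to the exponential martingale $\exp(sL_t-s\sum_{i\le t}D_{1+s}(P_i\|Q_i))$, as in Novikov-type criteria~\cite{lepingle}. For $s>a$ this gives
\[
D_\alpha(P\|Q)\le\frac{s-a}{as}\ln\E\exp\Big(\frac{as}{s-a}\sum_tD_{1+s}(P_t\|Q_t)\Big).
\]
If $q=1$, the per-step divergence is linear in the order. For $\alpha\ge2$ and $r=s/a$, the right side is then at least $\epsilon\big[\frac{1+r}2-\frac32(1-\frac1r)\big]\ge(\sqrt3-1)\epsilon$.

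\subsection{How Many Training Runs are Needed}

Let $\epsilon=\sum_t\epsilon_t$. The statistic $S$ of Corollary~\ref{cor:linear} is computed from a single run and lies in $[0,e^{a\epsilon}-1]$. For comparison, the range used for the per-step statistics in~\cite[Fact 3.5]{thudi} is $e^{3(2\alpha-1)\epsilon'}$, where $\epsilon'\ge\epsilon$ is the worst-case guarantee at order $2\alpha$.

\begin{fact}\label{fact:runs}
Let $\hat S$ be the mean of $S$ over $k$ independent runs, let $\gamma\in(0,1)$, and put $B=(e^{a\epsilon}-1)\ln(1/\gamma)/k$. With probability at least $1-\gamma$,
\[
e^{aD_\alpha(P\|Q)}-1\le2\alpha(\hat S+B).
\]
Conversely, take the DP-SGD family with $\epsilon$ as in Theorem~\ref{thm:gap}, and let $k\ge\ln(1/\gamma)$. Suppose a function of the sensitivities in $k$ runs bounds $e^{aD_\alpha(P\|Q)}-1$ with probability at least $1-\gamma$, for every composition from the family. Then its value is at least $B/2$ when all observed sensitivities are zero.
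\end{fact}

\begin{proof}
By the multiplicative Chernoff bound, with probability at least $1-\gamma$ we have $\E S\le\hat S+\sqrt{2B\,\E S}\le\hat S+B+\frac12\E S$. Now apply Corollary~\ref{cor:linear}.

For the converse, let the seed set all sensitivities to $1$ with probability $\tau$, and all to $0$ otherwise. Then $e^{aD_\alpha(P\|Q)}-1=\tau(e^{a\epsilon}-1)$. If $\tau<1-\gamma^{1/k}$, the all-zero observation has probability greater than $\gamma$, so the function must be a valid bound on that observation. Finally, $1-\gamma^{1/k}\ge\ln(1/\gamma)/(2k)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We compare with other composition results (Section~\ref{ssec:related}), record the origins of our techniques (Section~\ref{ssec:techniques}), and describe what remains open (Section~\ref{ssec:limits}).

\subsection{Other Composition Theorems}\label{ssec:related}

Privacy filters allow the guarantee of each step to depend on the past, provided that a budget is respected on every run~\cite{feldman,koskela,whitehouse}. Recent work determines when natural filters remain valid for finer privacy notions~\cite{regehr,tran}. These results do not use how likely a run is to spend the budget. Theorem~\ref{thm:joint} with $\mathcal C=C(Z^n)$ is at least as strong as any bound for adaptive compositions that depends only on the joint law of the sensitivities, including those that filters give for a fixed pair of datasets.

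Yu et al.~\cite{yu} account for individual privacy conditionally on the realized models. Triastcyn and Faltings~\cite{triastcyn} average per-step guarantees over a random differing datapoint, which leads to a different privacy definition. Sepahvand et al.~\cite{sepahvand} use Theorem~\ref{thm:thudi} to bound the divergence at the start of unlearning, and our bounds can be substituted there. Benarroch et al.~\cite{benarroch} certify per-instance unlearning for contractive updates, using high-probability bounds on the sensitivities for ridge regression. They release only the final model, so their guarantees are not comparable to ours.

\subsection{Origins of the Techniques}\label{ssec:techniques}

The problem of composing from the distributions of per-step guarantees is due to Thudi et al.~\cite{thudi}. Lagrange multipliers combined with dynamic programming are standard for control under distributional constraints~\cite{backhoff,pfeiffer}. The recursion~\eqref{eq:forward} is a monotone difference scheme~\cite{crandall} for an equation of porous medium type, and such equations are known to describe rank-based diffusions~\cite{dembo}. Comparing integrated quantities, as we do for $H_t$, is in the spirit of mass comparison for these equations~\cite{vazquez}. The smoothing in Appendix~\ref{app:asym} follows Krylov's method for Bellman equations~\cite{krylov}. Designing a loss so that the model records information about earlier iterates, as in Appendix~\ref{app:realize}, was used by Annamalai~\cite{annamalai}. We are not aware of earlier work that identifies a rank-based process as the worst case for composition.

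\subsection{Limitations and Open Questions}\label{ssec:limits}

We have run no experiments, and the size of the gain on benchmark datasets remains to be measured. Our optimality statements are relative to the laws of the sensitivities and assume that all checkpoints are released. An analysis that uses the other points' gradients, or hides the checkpoints, may do better on a particular instance. Theorem~\ref{thm:rank} is non-asymptotic, but we prove that it is nearly optimal only for small steps, and we have not optimized the rate. It would be useful to have a similarly explicit solution for $(\epsilon,\delta)$-DP, where Theorem~\ref{thm:opt} still requires a search over prices. Finally, Fact~\ref{fact:runs} shows that certifying a small R\'enyi divergence from observed sensitivities takes a number of runs exponential in $a\epsilon$, whichever composition theorem is used.

\section{Conclusion}

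We determined the best per-instance guarantee for DP-SGD that follows from the distribution of the sensitivity at each step. It contains the composition theorem of Thudi et al., can be exponentially smaller, and controls both directions of the divergence from runs on one dataset. When training consists of many small steps, the optimal R\'enyi bound is approached by an explicit recursion that matches sensitivities to runs by the rank of their accumulated privacy loss.

\begin{thebibliography}{99}\small

\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.

\bibitem{annamalai} M.~S. M.~S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. In \emph{AISec}, 2024.

\bibitem{backhoff} J.~Backhoff~Veraguas, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko. Causal transport in discrete time and applications. \emph{SIAM J. Optim.}, 27, 2017.

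\bibitem{balle} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem{benarroch} H.~Benarroch, J.~Atif, and O.~Capp\'e. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602, 2026.

\bibitem{crandall} M.~G. Crandall and A.~Majda. Monotone difference approximations for scalar conservation laws. \emph{Math. Comp.}, 34, 1980.

\bibitem{dembo} A.~Dembo, M.~Shkolnikov, S.~R.~S. Varadhan, and O.~Zeitouni. Large deviations for diffusions interacting through their ranks. \emph{Comm. Pure Appl. Math.}, 69, 2016.

\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{feldman} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

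\bibitem{koskela} A.~Koskela, M.~Tobaben, and A.~Honkela. Individual privacy accounting with Gaussian differential privacy. In \emph{ICLR}, 2023.

\bibitem{krylov} N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117, 2000.

\bibitem{lepingle} D.~L\'epingle and J.~M\'emin. Sur l'int\'egrabilit\'e uniforme des martingales exponentielles. \emph{Z. Wahrsch. Verw. Gebiete}, 42, 1978.

\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE CSF}, 2017.

\bibitem{mtz} I.~Mironov, K.~Talwar, and L.~Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem{pfeiffer} L.~Pfeiffer, X.~Tan, and Y.~Zhou. Duality and approximation of stochastic optimal control problems under expectation constraints. arXiv:2007.00561, 2020.

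\bibitem{regehr} M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

\bibitem{sepahvand} N.~M. Sepahvand, A.~Thudi, B.~Isik, A.~Bhattacharyya, N.~Papernot, E.~Triantafillou, D.~M. Roy, and G.~K. Dziugaite. Leveraging per-instance privacy for machine unlearning. In \emph{ICML}, 2025.

\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\bibitem{thudi} A.~Thudi, H.~Jia, C.~Meehan, I.~Shumailov, and N.~Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. In \emph{USENIX Security}, 2024. arXiv:2307.00310.

\bibitem{tran} L.~Tran, A.~Koskela, O.~R\"ais\"a, and A.~Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

\bibitem{triastcyn} A.~Triastcyn and B.~Faltings. Bayesian differential privacy for machine learning. In \emph{ICML}, 2020.

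\bibitem{vanerven} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory}, 60, 2014.

\bibitem{vazquez} J.~L. V\'azquez. Symmetrization and mass comparison for degenerate nonlinear parabolic and related elliptic equations. \emph{Adv. Nonlinear Stud.}, 5, 2005.

\bibitem{wang} Y.-X. Wang. Per-instance differential privacy. \emph{J. Privacy and Confidentiality}, 9, 2019.

\bibitem{whitehouse} J.~Whitehouse, A.~Ramdas, R.~Rogers, and Z.~S. Wu. Fully adaptive composition in differential privacy. In \emph{ICML}, 2023.

\bibitem{yu} D.~Yu, G.~Kamath, J.~Kulkarni, T.-Y. Liu, J.~Yin, and H.~Zhang. Individual privacy accounting for differentially private stochastic gradient descent. \emph{TMLR}, 2023.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:opt}(ii)}\label{app:realize}

\paragraph{The ideal process.}
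Let $\pi$ be a maximizer from the proof of Theorem~\ref{thm:joint}. It can be realized with sampled Gaussian outputs, because $\ell_t$ is a function of the output and of $z_t$. Recording the running sums of these outputs gives a process
\[
y_0\sim N(0,1),\qquad y_t=y_{t-1}+\iota_tA_t(y_0,\dots,y_{t-1})+\sigma G_t.
\]
Here the $G_t$ are independent standard Gaussians. The $\iota_t$ are independent Bernoulli$(q)$ variables when $x^*$ is present, and zero otherwise. The maps $A_t:\R^t\to[0,1]$ are Borel, with $y_0$ supplying the randomness used to choose the sensitivities.

\paragraph{Discretizing.}
Replace each $A_t$ by its Lebesgue averages over dyadic cubes of side $2^{-j}$. As $j\to\infty$ these converge to $A_t$ almost everywhere. So the densities of $(y_0,\dots,y_n)$ converge almost everywhere under both datasets, and by Scheff\'e's lemma the laws converge in total variation. Together with bounded convergence, this also shows that the laws of the sensitivities converge weakly.

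\paragraph{Storing the history.}
Fix $j$ and $\eta>0$, and consider the discretized process. Choose a finite set $\mathcal I$ of disjoint compact intervals, each in the interior of a dyadic interval of length $2^{-j}$, whose union contains all of $y_0,\dots,y_{n-1}$ with probability at least $1-\eta$ under both datasets. For a word $w\in\mathcal I^t$, the map $A_t$ takes a single value $A_t(w)$ on the corresponding product of intervals. Give the words of length at most $n$ distinct labels $k(w)\in\{0,\dots,\bar k\}$, with label $0$ for the empty word.

Let $X$ consist of $N$ copies of a point $x_0$, and put $\Lambda=qN/\bar k$. For a word $w$ of length $t-1<n$ and $I\in\mathcal I$, define the box
\[
\mathcal B_{w,I}=\big[\Lambda(k(w)-\tfrac13),\ \Lambda(k(w)+\tfrac13)\big]\times I\subset\R^2.
\]
These finitely many boxes are compact and disjoint. Multiplying affine functions by smooth cutoffs therefore gives smooth losses whose gradients on $\mathcal B_{w,I}$ are
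\[
\nabla\mathcal L(\theta,x_0)=-\Big(\frac{k(wI)-k(w)}{\bar k},\ 0\Big),\qquad\nabla\mathcal L(\theta,x^*)=-\big(0,\ A_t(wI)\big).
\]
Both have norm at most $1$, so they are not clipped.

Start DP-SGD at $\theta_0=(0,y_0)$. Couple it with the discretized process by using $\iota_t$ for the inclusion of $x^*$ and $\sigma G_t$ for the noise in the second coordinate. Let $N_t\sim\mathrm{Bin}(N,q)$ be the number of sampled copies of $x_0$, and let $\sigma G_t'$ be the noise in the first coordinate. If $\theta_{t-1}\in\mathcal B_{w,I}$, the first coordinate moves by $\Lambda(k(wI)-k(w))$, up to an error of at most $|N_t-qN|+\sigma|G'_t|$. The sum of these $n$ error bounds has expectation $O(\sqrt N)$, while $\Lambda$ is linear in $N$. So for large $N$ the sum is below $\Lambda/3$ with probability at least $1-\eta$.

Suppose this happens, and that $y_i\in I_i\in\mathcal I$ for all $i<n$. By induction on $t$, we have $\theta_{t-1}\in\mathcal B_{I_0\cdots I_{t-2},\,I_{t-1}}$, the sensitivity $\Delta_t$ equals $A_t(y_{<t})$, and the second coordinate of $\theta_t$ equals $y_t$. Thus the second coordinates and the sensitivities agree with the discretized process with probability at least $1-2\eta$, under both datasets.

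\paragraph{Taking limits.}
Let $j\to\infty$ with $\eta=1/j$. The laws of the second coordinates converge in total variation to those of the ideal process, and the law of each $\Delta_t$ converges weakly to $\nu_t$. All four quantities in~\eqref{eq:tests} obey post-processing and are lower semicontinuous in total variation. Hence their lower limit is at least $\OPT_f(\nu)$. For the upper limit, apply Theorem~\ref{thm:price} with fixed continuous prices, pass to the limit, and take the infimum over prices. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

Write $\OPT=\OPT_{e^{\lambda x}}(\nu)$. Constants $C$ depend only on $\alpha,\Gamma,\sigma_0$, and subscripts indicate further dependence.

\paragraph{Moments of one step.}
If $Y$ is the output of the sampled Gaussian with sensitivity $z$, its privacy loss is $\ell=\pm\ln(1-q+qe^w)$, where $w=zY/\sigma^2-z^2/(2\sigma^2)$. The derivative of $\ln(1-q+qe^w)$ in $w$ lies between $0$ and $\min\{1,qe^{|w|}\}$. So under either dataset, for a standard Gaussian $G$,
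\begin{equation}\label{eq:lossbound}
|\ell|\le\min\{|w|,\ q|w|e^{|w|}\},\qquad|w|\le\frac{|G|}\sigma+\frac1{2\sigma^2}.
\end{equation}
Consequently, for every $r\ge0$,
\begin{equation}\label{eq:third}
\sup_z\int|y|^3e^{r|y|}\mu^z(dy)\le C_r(q/\sigma)^3\le C_rn^{-3/2}.
\end{equation}
Let $v(z)=\frac12\int y^2\mu^z(dy)$. By~\eqref{eq:third} and Jensen's inequality, $v(z)\le C/n$. Choose $C_0$ so that $v(z)\le h^2/4$. The integral~\eqref{eq:inner} differs from $\ell^2/2$ by at most $C_r|\ell|^3e^{(|r|+1)|\ell|}$, so
\[
d_r(\mu^z)=v(z)+O_r(n^{-3/2})\qquad\text{for }r\in\{0,\lambda,s\}.
\]
In particular, $\kappa(z):=\max\{d_0(\mu^z),d_s(\mu^z)\}$ equals $v(z)+O_s(n^{-3/2})$. Both $m$ and $c$ equal $\frac{h^2}2(1+O_s(h))$, so $\kappa(z)\le c$ for large $n$. Theorem~\ref{thm:rank} then applies to the maximizing composition of Theorem~\ref{thm:opt}, and gives $1\le\OPT\le\RANK$.

Define $\tilde\mu^z=(1-\kappa(z)/c)\delta_0+(\kappa(z)/c)\rho$. Its first two moments are $\kappa(z)m/c$ and $\kappa(z)h^2/c$, which differ from those of $\mu^z$ by $O_s(n^{-3/2})$. It is supported on $[-h,h]$, so it also satisfies the outer bound in~\eqref{eq:third}. Moreover,
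\begin{equation}\label{eq:mgf}
M_\lambda(\mu^z)\le1+C/n,\qquad M_\lambda(\tilde\mu^z)\le M_\lambda(\rho)\le1+C/n,
\end{equation}
with $C$ independent of $s$.

\paragraph{Smoothing.}
Fix continuous prices. Adding a constant to $\chi_t$ does not change the objective, so assume $\min\chi_t=0$. By induction in~\eqref{eq:bellman}, using~\eqref{eq:mgf}, each $J_t(x)$ is nondecreasing in $\lambda x$ and satisfies $0\le J_t(x)\le Ce^{\lambda x}$, uniformly over the prices.

Let $\omega$ be a fixed smooth probability density supported on $\{y:-1\le\lambda y\le0\}$. For $\eta\in(0,1]$, put $\tilde J_t(x)=\int J_t(x+\eta y)\omega(y)\,dy$. These functions satisfy~\eqref{eq:super}, because that inequality can be averaged over translations. They also satisfy
\[
\tilde J_0(0)\le J_0(0),\qquad\tilde J_n(x)\ge e^{-\eta}e^{\lambda x},\qquad|\tilde J_t^{(i)}(x)|\le C\eta^{-3}e^{\lambda x}\quad(i=1,2,3).
\]
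Expand $\tilde J_t(x+y)$ to second order in $y$. The moment comparison and the third-moment bounds give
\begin{equation}\label{eq:transfer}
\int\tilde J_t(x+y)\,\tilde\mu^z(dy)\le\tilde J_{t-1}(x)+\chi_t(z)+C_s\eta^{-3}n^{-3/2}e^{\lambda x}.
\end{equation}

\paragraph{Pricing the walk.}
Consider the walk of Section~\ref{ssec:rank}, and let $\tilde L_t=W_t-W_0$. Since $U_t$ is uniform, $\kappa_t^*(U_t)$ has the law of $\kappa(z)$ for $z\sim\nu_t$. Using fresh randomness, draw $z_t$ from $\nu_t$ conditioned on $\kappa(z)=\kappa_t^*(U_t)$. Then $z_t\sim\nu_t$, and the next increment of the walk has conditional law $\tilde\mu^{z_t}$. By~\eqref{eq:mgf}, $\E[e^{\lambda\tilde L_t}\mid W_0]\le C$. Evaluate~\eqref{eq:transfer} at $(\tilde L_{t-1},z_t)$, take expectations, and sum over $t$ to get
\[
e^{-\eta}\,\E e^{\lambda\tilde L_n}\le J_0(0)+\sum_t\int\chi_t\,d\nu_t+C_s\eta^{-3}n^{-1/2}.
\]
The constants do not depend on the prices. Taking the infimum over prices and setting $\eta=n^{-1/8}$ gives $\E e^{\lambda\tilde L_n}\le\OPT+C_sn^{-1/8}$.

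\paragraph{Removing the initial point.}
Recall that $W_0=E/s+\zeta$, where $|\zeta|\le h$ and $0<\lambda/s\le1/2$. Thus $e^{\lambda W_0}\ge e^{-|\lambda|h}$ and $\E|e^{\lambda W_0}-1|\le C(1/|s|+h)$. By~\eqref{eq:walk} and the bound on $\E[e^{\lambda\tilde L_n}\mid W_0]$,
\[
\RANK\le e^{|\lambda|h}\Big(\E e^{\lambda\tilde L_n}+C\,\E|e^{\lambda W_0}-1|\Big)\le\OPT+\frac C{|s|}+C_sn^{-1/8}.
\]
Since $\OPT\ge1$, the same bound holds for the difference of the logarithms. \qed

\end{document}
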